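\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\UU}{\boldsymbol{U}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\tXX}{\widetilde{\boldsymbol{X}}}
\newcommand{\tYY}{\widetilde{\boldsymbol{Y}}}
\newcommand{\e}{\varepsilon}
\newcommand{\Error}{\mathrm{Error}}
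\allowdisplaybreaks

\title{Every Syndrome of a Reed--Muller Source Code\\
Gives a Good Code for a Memoryless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source code with decoder side information yields a channel code once
a value of its encoder, the syndrome, is fixed. Known constructions
draw this value at random. This paper shows that every value works for
memoryless channels and Reed--Muller codes of rate bounded away from
$0$ and $1$.

First, at rates below the symmetric capacity of any binary-input
memoryless channel, every coset has vanishing average block error
probability under maximum-likelihood decoding. This includes the code
itself, and neither channel symmetry nor scrambling is needed.
Second, let the binary input $X$ have any distribution, let $Y$ be the
output, and let the source coding rate $r$ lie between $H(X|Y)$ and
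$H(X)$. Then every coset contains a code with this input distribution,
rate approaching $H(X)-r$, and vanishing maximal error probability.
With one Reed--Muller code for each input bit, such codes approach the
Shannon capacity of every finite-input memoryless channel.

As a consequence, the covering radius of constant-rate Reed--Muller
codes asymptotically meets the sphere-covering bound.
No efficient encoder or decoder is claimed.
\end{abstract}

\section{Introduction}

In source coding with decoder side information, an encoder maps a word
$\xx$ of a source $X$ to a syndrome $A\xx$, and a decoder recovers $\xx$
from the syndrome and a correlated source $Y$. Muramatsu and
Miyake~\cite{MM16} showed that any such code of rate $r$ can be turned
into a code of rate close to $H(X)-r$ for the channel from $X$ to $Y$.
The two terminals agree on a syndrome $\cc$, and the sender transmits
only words satisfying $A\xx=\cc$.

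The source code in that construction is arbitrary, but the syndrome is
not. It is obtained by averaging, and the proof says nothing about any
particular value. For a linear $A$, uniform input and a symmetric
channel, all values are equivalent. In general they are not, and a
source code with a nearly optimal rate can have useless syndromes
(Remark~\ref{rem:bad}). In particular, the averaging argument does not
tell us whether the linear code $\{\xx:A\xx=\boldsymbol{0}\}$ itself is
good.

The main result of this paper is that, for memoryless channels, a
Reed--Muller code of rate bounded away from $0$ and $1$ has no bad
syndrome. For uniform binary input, the whole of every coset is a good
code below the symmetric capacity (Theorem~\ref{thm:uniform}). For
other input distributions, every coset contains a good code with the
rate obtained in~\cite{MM16} for a random syndrome
(Theorem~\ref{thm:shaped}). The second result also determines the
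asymptotic covering radius of these codes (Corollary~\ref{cor:radius}).

Reed--Muller codes were shown to achieve capacity on erasure channels
by Kudekar et al.~\cite{KKMPSU}. For binary memoryless symmetric
channels, Reeves and Pfister~\cite{RP24} proved that the bit error
probability vanishes below capacity, and Abbe and Sandon~\cite{AS23}
proved the same for the block error probability. Further proofs are
given in~\cite{AS23b,PR25,YAP}. For a channel without symmetry, these
results can be applied after adding a random word to the codeword,
which amounts to choosing a random syndrome. Random scrambling is also
used in the extension to finite-state channels~\cite{PKCR}. For sparse
random matrices with large check degrees, the code and its random
cosets were compared in~\cite{WKP}. To our knowledge, vanishing block
error probability up to the symmetric capacity was not known for the
Reed--Muller code itself on asymmetric channels.

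On the covering side, a capacity-achieving code lies within
asymptotically optimal distance of \emph{most} words. The covering
radius concerns \emph{every} word. At constant rates, the upper bounds
for Reed--Muller codes that we know of~\cite{CL92}, \cite[Ch.~9]{CHLL},
\cite{EWS} do not match the sphere-covering bound.

The proof of Theorem~\ref{thm:uniform} borrows several ideas. Weak
estimates from many subspaces are averaged as in~\cite{AS23b},
hypercontractivity is used as in~\cite{PR25}, and bit errors are
converted to block errors as in~\cite{AS23}, with the counting method
of~\cite{KLP,SS20}. Those works can fix the transmitted word and treat
all positions alike, and neither is possible here. We therefore
decompose functions of the codeword and the noise jointly, and we
reveal the positions in an order adapted to the coset.
Theorem~\ref{thm:shaped} rests on a separate observation, which we call
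self-dithering: at a vanishing cost in rate, a Reed--Muller code can
supply its own random shift.

The rest of the paper has four sections. Section~\ref{sec:rm} reviews
Reed--Muller codes. Section~\ref{sec:channel} gives the channel codes
and states the two theorems. Section~\ref{sec:radius} revisits the
covering radius, and Section~\ref{sec:proof} contains the proofs.

\section{Reed--Muller Codes}
\label{sec:rm}

Logarithms have base $2$, $h$ is the binary entropy function, and
$|\xx|$ is the Hamming weight. The \emph{symmetric capacity} $I(W)$ of a
binary-input channel $W$ is its mutual information under uniform input.
Channel output alphabets are arbitrary.

Let $n\equiv2^m$, and identify a binary word of length $n$ with a
function on $\F_2^m$. The code $\RM(d,m)$ consists of the polynomials of
degree at most $d$. Its rate is
\[
 R(d,m)\equiv2^{-m}\sum_{i\le d}\binom mi .
\]
A parity check matrix $A$ of this code is a source encoder of rate
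$1-R(d,m)$. A \emph{syndrome} is a vector $\cc$ in the image of $A$, and
its coset is
\[
 \C_A(\cc)\equiv\{\xx:A\xx=\cc\}.
\]
A \emph{flat} is an affine subspace of $\F_2^m$. An \emph{information
set} is a set of positions on which each pattern is taken by exactly
one codeword. We use the following standard facts.

\begin{lem}[{See \cite[Ch.~13]{MS77}}]
\label{lem:rm}
The code $\RM(d,m)$ has the following properties.
\begin{enumerate}
\item It is invariant under invertible affine changes of variables, and
its restriction to a flat of dimension $m'$ is $\RM(d,m')$.
\item Every Hamming ball of radius $d$ in $\F_2^m$ is an information
set.
\item Its minimum distance is $2^{m-d}$, and any set of fewer than
$2^{d+1}$ coordinates of a uniformly random codeword is independent and
uniform.
\end{enumerate}
\end{lem}

Since $R(d,i)-R(d,i+1)=2^{-i-1}\binom id\le1/\sqrt i$, we have
\begin{equation}
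 R(d,m-t)\le R(d,m)+\frac t{\sqrt{m-t}}.
 \label{eq:nest}
\end{equation}
By the central limit theorem,
\begin{equation}
 R(d,m)=\Phi\left(\frac{2d-m}{\sqrt m}\right)+o(1)
 \label{eq:clt}
\end{equation}
uniformly in $d$, where $\Phi$ is the standard normal distribution
function. In particular, $d=m/2+O(\sqrt m)$ when the rate is bounded
away from $0$ and $1$.

\section{Channel Code from an Arbitrary Syndrome}
\label{sec:channel}

\subsection{Uniform Input}

Let the bit at position $v\in\F_2^m$ be sent through a binary-input
channel $W_v$, independently for different $v$. For uniform input, the
construction of~\cite{MM16} with a maximum a posteriori source decoder
amounts to the following. The encoder sends a uniformly distributed
word of $\C_A(\cc)$, and the decoder finds a word of $\C_A(\cc)$ with
maximum likelihood. Let $\Error(A,\cc)$ be the probability that the two
words differ. The following theorem is proved in
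Section~\ref{sec:proof-uniform}.

\begin{thm}
\label{thm:uniform}
For every $\e>0$ there are $\kappa>0$ and $m_0$ with the following
property. Let $m\ge m_0$, let $A$ be a parity check matrix of
$\RM(d,m)$, and assume that
\begin{equation}
 \e\le R(d,m)\le\min_vI(W_v)-\e.
 \label{eq:gap}
\end{equation}
Then every syndrome $\cc$ satisfies
\[
 \Error(A,\cc)\le2^{-\kappa\sqrt m\log m}.
\]
\end{thm}

Taking $\cc=\boldsymbol{0}$ and $W_v=W$ shows that Reed--Muller codes
achieve the symmetric capacity of every binary-input memoryless channel.
The value $I(W)$ cannot be exceeded, because each coordinate of the
transmitted word is uniform.

\begin{rem}
\label{rem:bad}
A good linear source code can have bad syndromes. Consider the
Z-channel that changes $1$ to $0$ with probability $1/2$. Take a random
linear code of rate $0.51$ and repeat each bit twice. In a coset, each
pair of inputs has the form $(x,x+s)$, where $s$ is determined by the
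syndrome. The symmetric capacity of a pair is
$h(3/8)-h(1/4)/2>0.548$ for $s=0$. For $s=1$ the pair is an erasure
channel of capacity $1/2$. The average exceeds $0.51$, so the error
probability for a random syndrome, which is that of the source code,
tends to $0$. If all $s$ equal $1$, the error probability tends to $1$
by the strong converse. A direct sum with a much longer good code gives
the same behavior at rates arbitrarily close to the limit.
\end{rem}

We need the following consequence for source coding. It can also be
deduced from the known results for symmetric channels, and it is proved
in Section~\ref{sec:proof-sw}.

\begin{lem}
\label{lem:sw}
Let $(\XX,\YY)$ consist of $n$ independent copies of a pair $(X,Y)$ with
$X$ binary. Let $A$ be a parity check matrix of $\RM(d,m)$, where
$1-R(d,m)\to r\in(0,1)$. Then
\begin{align*}
 \frac1nH(\XX|\YY,A\XX)&\to\max\{H(X|Y)-r,0\},\\
 \frac1nH(A\XX|\YY)&\to\min\{H(X|Y),r\}.
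\end{align*}
\end{lem}

\subsection{Self-Dithering Property}

Let
\[
 k\equiv\lfloor m^{2/3}\rfloor,\qquad
 s\equiv\lceil k/2+m^{2/5}\rceil,\qquad
 m'\equiv m-k,\qquad n'\equiv2^{m'}.
\]
Write $\F_2^m=\F_2^k\times\F_2^{m'}$. A word $\xx$ then consists of rows
$\xx_a$ of length $n'$, indexed by $a\in\F_2^k$. Let
$\I\equiv\{a\in\F_2^k:|a|\le s\}$. The next lemma is proved in
Section~\ref{sec:proof-dither}.

\begin{lem}
\label{lem:dither}
Assume that $R(d,m)\to R\in(0,1)$. Then
\begin{equation}
 2^{-k}|\I|\to1,\qquad R(d,m')\to1,\qquad R(d-s,m')\to R.
 \label{eq:three}
\end{equation}
Furthermore, for any $\ww\in\RM(d,m')$ and any $\pp_a\in\RM(d-s,m')$,
$a\in\I$, there is a word of $\RM(d,m)$ whose row $a$ equals
$\ww+\pp_a$ for every $a\in\I$.
\end{lem}

Thus almost all rows can be chosen freely from a shorter code of
asymptotically the same rate. In addition, an almost arbitrary word
$\ww$ can be added to all of them. A random $\ww$ moves each row of a
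prescribed coset close to a uniformly random coset of the shorter code.

\subsection{Construction for an Arbitrary Input Distribution}
\label{sec:construction}

Let $W$ be a memoryless channel with input alphabet $\F_2^b$. Let
$X=(X^{(1)},\dots,X^{(b)})$ have distribution $\mu$, let $Y$ be the
corresponding output, and write
$X^{(<j)}\equiv(X^{(1)},\dots,X^{(j-1)})$. We apply a parity check
matrix $A_j$ of $\RM(d_j,m)$ to the $j$-th bits of a word, and set
$A\xx\equiv(A_1\xx^{(1)},\dots,A_b\xx^{(b)})$. Assume that
\begin{equation}
 1-R(d_j,m)\to r_j\in(0,1),\qquad r_j\le H(X^{(j)}|X^{(<j)})
 \label{eq:rj}
\end{equation}
for every $j$. We use two codes for the rows:
\[
 \C'\equiv\prod_{j=1}^b\RM(d_j-s,m'),\qquad
 \C''\equiv\prod_{j=1}^b\RM(d_j,m').
\]
By (\ref{eq:three}), for each row $\GG$ we can choose a word
$\ww(\GG)\in\C''$ that differs from it in $o(n')$ positions. It suffices
to match $\GG$ on an information set at each level.

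Let $\XX$ be a row with independent symbols of distribution $\mu$. Let
$\UU$ be the sum of $\XX$ and an independent uniform word of $\C'$. Fix
a coupling of $\UU$ with a uniformly distributed row that minimizes the
expected Hamming distance.

Now let $\cc$ be any syndrome, and fix $\zz\in\C_A(\cc)$. We generate a
random word $\tXX$ as follows.
\begin{enumerate}
\item Draw one uniformly distributed row $\GG$. For each $a\in\I$, the
row $\zz_a+\GG$ is uniform. Given this row, draw $\UU_a$ according to
the coupling. Let
\[
 \Omega\equiv(\GG,\{\UU_a\}_{a\in\I}),\qquad
 \ee_a\equiv\UU_a+\zz_a+\ww(\GG).
\]
\item Given $\Omega$, draw the rows $\XX_a$, $a\in\I$, independently,
where $\XX_a$ has the distribution of $\XX$ conditioned on
$\XX\in\UU_a+\C'$. This is the constrained-random-number generator
of~\cite{M14,MM16}.
\item We have $\XX_a+\ee_a=\zz_a+\ww(\GG)+(\XX_a+\UU_a)$ and
$\XX_a+\UU_a\in\C'$. Apply Lemma~\ref{lem:dither} at each level to
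extend the rows $\XX_a+\ee_a$, $a\in\I$, by a fixed rule to a word
$\tXX\in\C_A(\cc)$.
\end{enumerate}
The channel code is obtained by fixing a value of $\Omega$ and
selecting codewords among the values of $\tXX$. No randomness is shared
when the code is used. Section~\ref{sec:proof-shaped} proves the
following theorem.

\begin{thm}
\label{thm:shaped}
Assume (\ref{eq:rj}), and let
\[
 \rho\equiv H(X)-\sum_{j=1}^b\max\{r_j,\,H(X^{(j)}|X^{(<j)},Y)\}.
\]
For any $\delta>0$ and all sufficiently large $m$, the following holds
for every syndrome $\cc$. The coset $\C_A(\cc)$ contains a code with at
least $2^{n(\rho-\delta)}$ words whose maximal error probability on $W$
is at most $\delta$. The type of each codeword is within $\delta$ of
$\mu$ in variational distance.
\end{thm}

When $r_j\ge H(X^{(j)}|X^{(<j)},Y)$ for all $j$, we have
$\rho=H(X)-\sum_jr_j$, which is the rate in \cite[Theorem~1]{MM16}. As
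the $r_j$ approach these source coding limits, $\rho$ approaches
$I(X;Y)$. Every finite input alphabet is an image of some $\F_2^b$, and
the capacity is approached by distributions $\mu$ of full support. Hence
the theorem approaches the Shannon capacity of every finite-input
memoryless channel, whatever syndrome is prescribed.

\begin{rem}
Theorem~\ref{thm:uniform} concerns an explicit code, whereas
Theorem~\ref{thm:shaped} asserts the existence of a subcode. The decoder
of this subcode is not claimed to be the maximum a posteriori decoder of
the whole coset. The results of~\cite{MM16} hold for general channels,
and we do not treat channels with memory.
\end{rem}

\section{Covering Radius of Reed--Muller Codes Revisited}
\label{sec:radius}

The covering radius of a linear code is the largest minimum weight of a
coset. For $\RM(d,m)$, it is the largest distance from a Boolean
function to the polynomials of degree at most $d$. Let $h^{-1}$ take
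values in $[0,1/2]$.

\begin{cor}
\label{cor:radius}
Assume that $R(d,m)\to R\in(0,1)$. Then the covering radius of
$\RM(d,m)$ is
\[
 \left[h^{-1}(1-R)+o(1)\right]2^m.
\]
Moreover, let $h(p)\ge1-R$ and $\delta>0$. For all sufficiently large
$m$, every coset has at least $2^{n[h(p)-1+R-\delta]}$ words with weight
between $(p-\delta)n$ and $(p+\delta)n$.
\end{cor}

\begin{IEEEproof}
The second statement is Theorem~\ref{thm:shaped} with $b=1$, the
noiseless channel, and $\mu(1)=p$. For $p=h^{-1}(1-R)$ it gives a word
of weight at most $(p+\delta)n$ in every coset. Conversely, if the
covering radius is $pn\le n/2$, counting the covered words gives
$R(d,m)+h(p)\ge1$.
\end{IEEEproof}

For example, when $m$ is large, every Boolean function of $m$ variables
agrees with a polynomial of degree at most $m/2$ on more than $88.9\%$
of its inputs. To first order, no function is harder to approximate at
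these degrees than a random one.

\section{Proofs}
\label{sec:proof}

For a word $\XX$ and a set $V$ of positions, $X_V$ denotes the
restriction of $\XX$ to $V$.

\subsection{Proof of Theorem~\ref{thm:uniform}}
\label{sec:proof-uniform}

In this subsection, constants and lower bounds on $m$ depend only on
$\e$. Let $R\equiv R(d,m)$, let $\XX$ be uniform on $\C_A(\cc)$, and let
$\YY$ be the channel output. We first bound a conditional entropy, then
the bit error probability, and finally the block error probability.

Let $\YY^{[\theta]}$ be obtained by erasing each symbol of $\YY$
independently with probability $\theta$. We degrade $\YY^{[\e/4]}$ to a
word $\YY'$ in two further steps, applied separately to each symbol.
\begin{itemize}
\item Divide $[0,1]$ into $J$ equal intervals. Record the interval
containing the posterior probability of the input $1$ given that symbol
alone.
\item With probability $\eta$, replace the result by a uniformly chosen
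interval.
\end{itemize}
The erasures and these two steps reduce the symmetric capacity by at
most $\e/4$, $h(1/J)$, and $\eta+h(\eta)$, respectively. We fix $J\ge2$
and $\eta>0$, depending only on $\e$, so that
\begin{equation}
 I(X_v;Y'_v)\ge R+\e/2\qquad\text{for all }v.
 \label{eq:degraded}
\end{equation}
Every value of $(X_v,Y'_v)$ has probability at least
$\lambda\equiv\eta/(2J)$.

Let $t\equiv\lfloor\e\sqrt m/8\rfloor$ and
$D\equiv\lfloor(\log m)/4\rfloor$. From (\ref{eq:nest}),
\begin{equation}
 R'\equiv R(d,m-t)\le R+\e/4.
 \label{eq:Rprime}
\end{equation}
Let $\K\subsetneq\F_2^m$ be a set of positions whose inputs have been
revealed. Put $Z_u\equiv X_u$ for $u\in\K$ and $Z_u\equiv Y'_u$
otherwise. Given a position $v$, let $E_V$ denote the average over all
flats $V$ of dimension $m-t$ that contain $v$.

\begin{lem}
\label{lem:weak}
There is $v\notin\K$ such that
\begin{equation}
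 E_V\left[I(X_v;Z_{V\setminus\{v\}})\right]\ge\e/4.
 \label{eq:weak}
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix any flat $V$ of dimension $m-t$. By Lemma~\ref{lem:rm},
$H(X_V)=R'|V|$. A random translate within $V$ of an information set
contains each position with probability $R'$. Hence some information
set contains at least $R'|V\cap\K|$ positions of $\K$, and
$H(X_{V\cap\K})\ge R'|V\cap\K|$.

Order the positions of $V\setminus\K$, and let $S_v$ be the set of those
preceding $v$. Then
\begin{align*}
 R'|V\setminus\K|
 &\ge H(X_{V\setminus\K}|X_{V\cap\K})\\
 &\ge I(X_{V\setminus\K};Z_{V\setminus\K}|Z_{V\cap\K})\\
 &\ge\sum_{v\in V\setminus\K}I(X_v;Z_v|Z_{S_v},Z_{V\cap\K})\\
 &\ge\sum_{v\in V\setminus\K}
   \left[H(X_v|Z_{V\setminus\{v\}})-H(X_v|Z_v)\right]\\
 &=\sum_{v\in V\setminus\K}
   \left[I(X_v;Y'_v)-I(X_v;Z_{V\setminus\{v\}})\right],
\end{align*}
where the third inequality follows from the chain rule, and the fourth
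holds because conditioning reduces entropy. From (\ref{eq:degraded}) and
(\ref{eq:Rprime}),
\[
 \sum_{v\in V\setminus\K}I(X_v;Z_{V\setminus\{v\}})
 \ge\frac\e4|V\setminus\K|.
\]
We sum this inequality over all $V$. Each position lies in the same
number of flats, so the lemma follows.
\end{IEEEproof}

The next lemma turns this weak information into a reliable estimate.
It uses the following form of hypercontractivity~\cite[Ch.~10]{OD14}.
Consider independent finite random variables, each of whose values has
probability at least $\lambda$. If $f$ is a sum of functions, each
depending on at most $K$ of these variables, then for $q\ge2$,
\begin{equation}
 \|f\|_q\le(q/\lambda)^{K/2}\|f\|_2.
 \label{eq:hyper}
\end{equation}

\begin{lem}
\label{lem:boost}
If $v\notin\K$ satisfies (\ref{eq:weak}), then $X_v$ can be estimated
from $\{Z_u\}$ with error probability at most
$\beta\equiv2^{1-tD/2}$.
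\end{lem}

\begin{IEEEproof}
Move the origin to $v$, so that the flats containing $v$ are linear
subspaces. Let $\sigma\equiv(-1)^{X_v}$, and define
\[
 T_V\equiv E[\sigma|Z_{V\setminus\{v\}}],\qquad
 F\equiv E_V[T_V],\qquad
 \gamma\equiv E_V\|T_V\|_2^2.
\]
Since $1-h((1+x)/2)\le x^2$ on $[-1,1]$, (\ref{eq:weak}) gives
$\gamma\ge\e/4$. Our estimate of $\sigma$ is the sign of $F$.

Let $\xi_u\equiv(X_u,Z_u)$. For a subspace $U$, let $\Pi_U$ be
conditional expectation given $\xi_U$. We claim that
\begin{equation}
 \Pi_U\Pi_{U'}=\Pi_{U\cap U'}
 \label{eq:commute}
\end{equation}
for all subspaces $U,U'$. Choose a basis of $\F_2^m$ such that $U$ and
$U'$ are both spanned by subsets of it. In these coordinates, $\XX$ is a
fixed word plus a polynomial with independent uniform coefficients.
Knowing $X_U$ is equivalent to knowing the coefficients of the monomials
that involve only the variables of $U$. The same holds for $U'$ and
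$U\cap U'$. Hence $X_U$ and $X_{U'}$ are conditionally independent given
$X_{U\cap U'}$. The $Z_u$ are produced from the $X_u$ by independent
channels, so $\xi_U$ and $\xi_{U'}$ are conditionally independent given
$\xi_{U\cap U'}$. This proves (\ref{eq:commute}).

The $\Pi_U$ are therefore commuting orthogonal projections on the
finite-dimensional space of functions of $\{\xi_u\}$. On a joint
eigenspace, the subspaces with eigenvalue $1$ form a nonempty family
closed under intersection and enlargement. This family consists of all
subspaces containing its smallest member. Thus the function space is an
orthogonal sum $\bigoplus_U\cH_U$, where $\Pi_V$ is the identity on
$\cH_U$ if $U\subset V$ and is zero on $\cH_U$ otherwise.

Let $T_{V,U}$ and $F_U$ be the components of $T_V$ and $F$ in $\cH_U$.
We have $T_{V,U}=0$ unless $U\subset V$. A random subspace $V$ of
dimension $m-t$ contains $U$ with probability at most $2^{-t\dim U}$.
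The Cauchy--Schwarz inequality therefore gives
\[
 \|F_U\|_2^2\le2^{-t\dim U}E_V\|T_{V,U}\|_2^2.
\]
Since $\sum_U\|T_{V,U}\|_2^2=\|T_V\|_2^2\le1$, we obtain
\begin{equation}
 \sum_U2^{t\dim U}\|F_U\|_2^2\le1.
 \label{eq:spectrum}
\end{equation}

The component of dimension zero is $E[F|\xi_v]$. Given $X_v$, the
variable $T_V$ is independent of $Z_v$. Also, $\sigma$ is uniform,
$E[T_V]=0$, and $E[\sigma T_V]=\|T_V\|_2^2$. Hence
$E[F|\xi_v]=\gamma\sigma$. We can now write
\[
 F=\gamma\sigma+F_{\mathrm{lo}}+F_{\mathrm{hi}},
\]
where $F_{\mathrm{lo}}$ collects the components with $1\le\dim U\le D$
and $F_{\mathrm{hi}}$ those with $\dim U>D$. From (\ref{eq:spectrum}),
\[
 \|F_{\mathrm{lo}}\|_2^2\le2^{-t},\qquad
 \|F_{\mathrm{hi}}\|_2^2\le2^{-tD}.
\]

Each term of $F_{\mathrm{lo}}$ depends on at most $2^D$ of the $\xi_u$.
So each term in the expansion of $F_{\mathrm{lo}}^2$ or
$F_{\mathrm{lo}}^{2D}$ depends on at most $2D\cdot2^D<2^{d+1}$ of them.
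By Lemma~\ref{lem:rm}, these two moments are unchanged if the $\xi_u$
are replaced by independent variables with the same marginals. We may
thus apply (\ref{eq:hyper}) with $q=2D$ and $K=2^D$. The Markov
inequality gives
\[
 P(|F_{\mathrm{lo}}|\ge\gamma/2)
 \le\left[\frac4{\gamma^2}\left(\frac{2D}\lambda\right)^{2^D}2^{-t}\right]^D
 \le2^{-tD/2}
\]
for large $m$, because $2^D\le m^{1/4}$ and $t$ has order $\sqrt m$.
Similarly,
\[
 P(|F_{\mathrm{hi}}|\ge\gamma/2)\le\frac4{\gamma^2}2^{-tD}\le2^{-tD/2}.
\]
Outside these two events, $F$ has the sign of $\sigma$.
\end{IEEEproof}

We now prove the theorem. By Lemmas~\ref{lem:weak} and~\ref{lem:boost}
and the Fano inequality, every proper subset $\K$ has a position
$v\notin\K$ with $H(X_v|\YY',X_{\K})\le h(\beta)$. Starting from the
empty set, we add such positions one at a time. The chain rule gives
\begin{equation}
 H(\XX|\YY^{[\e/4]})\le H(\XX|\YY')\le nh(\beta).
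 \label{eq:equiv}
\end{equation}

Let $\widehat\XX$ be the bitwise maximum a posteriori estimate of $\XX$
from $\YY$, and let $f(\theta)\equiv H(\XX|\YY^{[\theta]})$.
Differentiating with respect to the erasure probability of each
position, we have
\[
 f'(\theta)=\sum_vI\bigl(X_v;Y_v\bigm|\{Y^{[\theta]}_u\}_{u\ne v}\bigr).
\]
By concavity, the mutual information of $W_v$ under the input
distribution $(p,1-p)$ is at least $2\min\{p,1-p\}I(W_v)$. We apply this
to the posterior distribution of $X_v$ given the conditioning variables.
The mean of $\min\{p,1-p\}$ is then the least error probability of an
estimate based on these variables, which is at least
$P(\widehat X_v\ne X_v)$. Since $I(W_v)\ge\e$, it follows that
$f'(\theta)\ge2\e E|\widehat\XX+\XX|$. Integrating over $[0,\e/4]$ and
using (\ref{eq:equiv}), we obtain
\begin{equation}
 E|\widehat\XX+\XX|\le2\e^{-2}nh(\beta).
 \label{eq:bit}
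\end{equation}

Let $\ell\equiv\lceil3\sqrt{m\log m}\rceil$. Consider the decoder that
selects a most likely word among those words of $\C_A(\cc)$ within
distance $2^{m-\ell-3}$ of $\widehat\XX$. It can fail only if one of the
following events occurs.
\begin{itemize}
\item The distance $|\widehat\XX+\XX|$ exceeds $2^{m-\ell-3}$.
\item For some nonzero $\pp\in\RM(d,m)$ with $|\pp|\le2^{m-\ell-2}$, the
word $\XX+\pp$ is at least as likely as $\XX$.
\end{itemize}
The Bhattacharyya parameter of $W_v$ is at most
$\sqrt{1-I(W_v)^2}$ \cite[Proposition~1]{A09}, and hence at most
$\zeta\equiv\sqrt{1-\e^2}$. For fixed $\pp$ and any transmitted word, the
second event therefore has probability at most $\zeta^{|\pp|}$. Since
maximum-likelihood decoding is optimal, (\ref{eq:bit}) gives
\begin{equation}
 \Error(A,\cc)\le2^{\ell+4}\e^{-2}h(\beta)
 +\sum_{\substack{\pp\in\RM(d,m):\\0<|\pp|\le2^{m-\ell-2}}}\zeta^{|\pp|}.
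 \label{eq:final}
\end{equation}
The first term is $2^{-\Omega(\sqrt m\log m)}$, because $tD$ has order
$\sqrt m\log m$ and $\ell=o(tD)$.

To bound the sum, group the words according to the integer $j\ge\ell$
with $2^{m-j-3}<|\pp|\le2^{m-j-2}$. By the minimum distance, only groups
with $j\le d$ are nonempty. Since $d=m/2+O(\sqrt m)$, the Hoeffding
inequality gives
\[
 R(d-j,m-j)\le\exp\left(-\frac{(j+m-2d)^2}{2m}\right)\le m^{-2}.
\]
By Lemma~\ref{lem:weight} in the Appendix, the logarithm of the size of
group $j$ is at most $8m^3+8\cdot2^{m-j}/m$. This is $o(2^{m-j})$
uniformly for $\ell\le j\le d$. Each term in the group is at most
$\zeta^{2^{m-j-3}}$. The sum in (\ref{eq:final}) is therefore
$\exp(-\Omega(2^{m-d}))$, which completes the proof.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:sw}}
\label{sec:proof-sw}

The channel that maps a bit $x$ to $(x+X,Y)$ has symmetric capacity
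$1-H(X|Y)$. Let $\PP$ be a uniform codeword independent of $(\XX,\YY)$.
Given $(\XX,\YY)$, the word $\PP+\XX$ is uniform on the coset of $\XX$.
Hence
\[
 H(\PP|\PP+\XX,\YY)=H(\XX|\PP+\XX,\YY)=H(\XX|A\XX,\YY).
\]
If $r>H(X|Y)$, this is $o(n)$ by Theorem~\ref{thm:uniform} and the Fano
inequality.

Next, let $r\le H(X|Y)<r'<1$. By (\ref{eq:clt}), there is a Reed--Muller
subcode whose source coding rate tends to $r'$. Given $A\XX$, its
syndrome can be described with $n(r'-r)+o(n)$ bits. The first case then
gives $H(\XX|\YY,A\XX)\le n(r'-r)+o(n)$, and we let $r'$ decrease to
$H(X|Y)$. If $H(X|Y)=1$, the required upper bound follows from the size
of a coset.

Finally, $H(\XX|\YY,A\XX)+H(A\XX|\YY)=nH(X|Y)$ and
$H(A\XX|\YY)\le nr+o(n)$. These facts give the matching lower bound and
the second limit.
\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:dither}}
\label{sec:proof-dither}

We have $2d-m=O(\sqrt m)$, $m'/m\to1$, and $2s-k=2m^{2/5}+O(1)$.
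Therefore
\[
 \frac{2s-k}{\sqrt k}\to\infty,\qquad
 \frac{2d-m'}{\sqrt{m'}}\to\infty,\qquad
 \frac{2(d-s)-m'}{\sqrt{m'}}-\frac{2d-m}{\sqrt m}\to0.
\]
Since $2^{-k}|\I|=R(s,k)$, (\ref{eq:clt}) gives (\ref{eq:three}).

The set $\I$ is an information set of $\RM(s,k)$. So for each $a\in\I$
there is a polynomial $g_a$ of degree at most $s$ that equals $1$ at $a$
and $0$ on the rest of $\I$. The function
\[
 (a',u)\mapsto\ww(u)+\sum_{a\in\I}g_a(a')\pp_a(u)
\]
has degree at most $d$ and has the required rows.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:shaped}}
\label{sec:proof-shaped}

We use the notation of Section~\ref{sec:construction} and assume that
$\delta<1/2$. All $o(\cdot)$ terms below are uniform in $\cc$ and $a$.

Let $A'=(A'_1,\dots,A'_b)$ be the parity check map of $\C'$. Let $\YY$
be the output of $W$ for the row $\XX$. By (\ref{eq:three}), the rate of
$A'_j$ tends to $r_j$. From Lemma~\ref{lem:sw} with side information
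$X^{(<j)}$, and from (\ref{eq:rj}),
\[
 H(A'\XX)\ge\sum_jH(A'_j\XX^{(j)}|\XX^{(<j)})=n'\sum_jr_j-o(n').
\]
Thus $H(\UU)=\log|\C'|+H(A'\XX)=bn'-o(n')$, and the divergence of $\UU$
from the uniform distribution is $o(n')$.

Marton's inequality~\cite{M86} states that a distribution with
divergence $\Delta$ from a product distribution on $n'$ coordinates can
be coupled with it at expected Hamming distance at most
$\sqrt{n'\Delta}$. The coupling in the construction therefore has
expected distance $o(n')$. It follows that
\begin{equation}
 E|\ee_a|\le E|\UU_a+\zz_a+\GG|+E|\GG+\ww(\GG)|=o(n').
 \label{eq:small}
\end{equation}

By construction, $(\XX_a,\UU_a)$ has the distribution of $(\XX,\UU)$.
In particular, each row $\XX_a$ has independent symbols with
distribution $\mu$. Let $\T$ be the set of words of length $n$ whose
type is within $\delta$ of $\mu$. From (\ref{eq:three}) and
(\ref{eq:small}), the expected distance between the type of $\tXX$ and
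$\mu$ tends to zero. Hence
\begin{equation}
 P(\tXX\notin\T)=o(1).
 \label{eq:typical}
\end{equation}

Next we bound the mutual information. The chain rule and
Lemma~\ref{lem:sw}, now with side information $(X^{(<j)},Y)$, give
\begin{align*}
 I(\XX;\YY|A'\XX)
 &=n'H(X)-H(A'\XX)-H(\XX|\YY,A'\XX)\\
 &\ge n'H(X)-n'\sum_jr_j
  -\sum_jH(\XX^{(j)}|\XX^{(<j)},\YY,A'_j\XX^{(j)})-o(n')\\
 &=n'\rho-o(n').
\end{align*}
Let $\tYY$ be the output for $\tXX$. Given $\Omega$, the row $\tXX_a$
differs from $\XX_a$ by the known word $\ee_a$. Discarding the outputs
on the support of $\ee_a$ costs at most $b$ bits per position. The other
outputs have the same conditional distribution for both rows. Therefore,
for $a\in\I$,
\[
 I(\tXX_a;\tYY_a|\Omega)\ge I(\XX;\YY|A'\XX)-bE|\ee_a|
 \ge n'\rho-o(n').
\]

Let $S(\omega)\equiv\sum_{a\in\I}I(\tXX_a;\tYY_a|\Omega=\omega)$. This
quantity lies in $[0,bn]$, and its mean is at least $n(\rho-\delta/6)$
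for large $m$. Hence $S(\Omega)\ge n(\rho-\delta/3)$ with probability at
least $\delta/(6b)$. Together with (\ref{eq:typical}), this yields a
value $\omega$ such that
\begin{equation}
 S(\omega)\ge n(\rho-\delta/3),\qquad
 P(\tXX\notin\T|\Omega=\omega)=o(1).
 \label{eq:omega}
\end{equation}
We fix this value. If $\rho\le\delta$, one word of $\T\cap\C_A(\cc)$ is
a sufficient code, so assume that $\rho>\delta$.

Let the decoder use only the rows in $\I$. Given $\omega$, the inputs in
these rows are independent and determine $\tXX$. Their information
density is a sum $\imath=\sum_{a\in\I}\imath_a$ of independent terms,
and its mean is $S(\omega)$. A row takes at most $2^{bn'}$ values, so
\[
 P(\imath_a>bn'+\tau)\le2^{-\tau},\qquad
 P(\imath_a<-\tau)\le2^{-\tau}
\]
for $\tau>0$. The variance of $\imath$ is thus
$O(2^k(n')^2)=o(n^2)$. By the Chebyshev inequality,
\begin{equation}
 P\bigl(\imath\le n(\rho-2\delta/3)\bigr)=o(1).
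 \label{eq:density}
\end{equation}

Finally, we apply Feinstein's lemma with an input
constraint~\cite{F54}, \cite[Ch.~8]{Ash}. For every positive integer $M$
and every $\tau>0$, it provides $M$ codewords in $\T$ and in the support
of the input, with maximal error probability at most
\[
 P(\imath\le\log M+\tau)+2^{-\tau}+P(\tXX\notin\T),
\]
whenever this bound is less than $1$. Here all probabilities are
conditioned on $\omega$. Take $M=\lceil2^{n(\rho-\delta)}\rceil$ and
$\tau=n\delta/3-1$. By (\ref{eq:omega}) and (\ref{eq:density}), the
bound is $o(1)$. All the codewords lie in $\C_A(\cc)$, and they are
distinct because the maximal error probability is less than $1/2$.
\hfill\IEEEQED

\appendix

\subsection*{Number of Codewords of Small Weight}

This appendix gives the counting bound used in (\ref{eq:final}). It is
a simple instance of the derivative method of Kaufman, Lovett, and
Porat~\cite{KLP}. Sharper versions can be found in~\cite{SS20}.

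\begin{lem}
\label{lem:weight}
For $1\le j\le d$, let $N_j$ be the number of words of $\RM(d,m)$ with
weight at most $2^{m-j-2}$. Then
\[
 \log N_j\le8m\left[m^2+2^{m-j}R(d-j,m-j)\right].
\]
\end{lem}

\begin{IEEEproof}
Let $\pp$ be such a word. For $y=(y_1,\dots,y_j)\in(\F_2^m)^j$, define
\[
 \Delta_y\pp(u)\equiv\sum_{S\subset\{1,\dots,j\}}
 \pp\Bigl(u+\sum_{i\in S}y_i\Bigr).
\]
For fixed $u$ and uniform $y$, each term with $S\ne\emptyset$ is nonzero
with probability at most $2^{-j-2}$. Hence $\Delta_y\pp(u)=\pp(u)$ with
probability at least $3/4$. Take $8m$ independent choices of $y$. By the
Hoeffding inequality, a strict majority gives the correct value at $u$,
except with probability at most $e^{-m}<2^{-m}$. So there are $8m$
derivatives whose majority equals $\pp$ everywhere.

Each $y$ is described by at most $m^2$ bits. If its components are
linearly dependent, then $\Delta_y\pp=0$. Otherwise $\Delta_y\pp$ has
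degree at most $d-j$ and is invariant under translation by their span.
It is then determined by its restriction to a complementary subspace,
which is a word of $\RM(d-j,m-j)$. Counting these descriptions proves
the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{AS23}
E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon
capacity on symmetric channels,'' {\it Proc.\ 64th IEEE Symp.\ Found.\
Comput.\ Sci.}, 2023.
\bibitem{AS23b}
E.~Abbe and C.~Sandon, ``Reed--Muller codes have vanishing bit-error
probability below capacity: a new tighter proof via camellia boosting,''
arXiv preprint, 2023.
\bibitem{A09}
E.~Ar\i{}kan, ``Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless
channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~55, no.~7, 2009.
\bibitem{Ash}
R.~B.~Ash, {\it Information Theory}, Interscience, 1965.
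\bibitem{CHLL}
G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein, {\it Covering Codes},
North-Holland, 1997.
\bibitem{CL92}
G.~D.~Cohen and S.~N.~Litsyn, ``On the covering radius of Reed--Muller
codes,'' {\it Discrete Math.}, vol.~106/107, 1992.
\bibitem{EWS}
D.~Elimelech, H.~Wei, and M.~Schwartz, ``On the generalized covering
radii of Reed--Muller codes,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~68, 2022.
\bibitem{F54}
A.~Feinstein, ``A new basic theorem of information theory,'' {\it IRE
Trans.\ Inform.\ Theory}, vol.~4, 1954.
\bibitem{KLP}
T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and
list-decoding size of Reed--Muller codes,'' {\it IEEE Trans.\ Inform.\
Theory}, vol.~58, no.~5, 2012.
\bibitem{KKMPSU}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister,
E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve
capacity on erasure channels,'' {\it IEEE Trans.\ Inform.\ Theory},
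vol.~63, no.~7, 2017.
\bibitem{MS77}
F.~J.~MacWilliams and N.~J.~A.~Sloane, {\it The Theory of
Error-Correcting Codes}, North-Holland, 1977.
\bibitem{M86}
K.~Marton, ``A simple proof of the blowing-up lemma,'' {\it IEEE Trans.\
Inform.\ Theory}, vol.~32, no.~3, 1986.
\bibitem{M14}
J.~Muramatsu, ``Channel coding and lossy source coding using a generator
of constrained random numbers,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~60, no.~5, 2014.
\bibitem{MM16}
J.~Muramatsu and S.~Miyake, ``Construction of a channel code from an
arbitrary source code with decoder side information,''
{\tt arXiv:1601.05879}, 2016.
\bibitem{OD14}
R.~O'Donnell, {\it Analysis of Boolean Functions}, Cambridge University
Press, 2014.
\bibitem{PKCR}
H.~D.~Pfister, N.~Kashyap, J.-F.~Chamberland, and G.~Reeves,
``Reed--Muller codes achieve the symmetric capacity on finite-state
channels,'' {\tt arXiv:2604.15295}, 2026.
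\bibitem{PR25}
H.~D.~Pfister and G.~Reeves, ``Capacity on BMS channels via code
symmetry and nesting,'' arXiv preprint, 2025.
\bibitem{RP24}
G.~Reeves and H.~D.~Pfister, ``Reed--Muller codes on BMS channels
achieve vanishing bit-error probability for all rates below capacity,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~70, no.~2, 2024.
\bibitem{SS20}
O.~Sberlo and A.~Shpilka, ``On the performance of Reed--Muller codes
with respect to random errors and erasures,'' {\it Proc.\ ACM-SIAM
Symp.\ Discrete Algorithms}, 2020.
\bibitem{WKP}
C.-C.~Wang, S.~R.~Kulkarni, and H.~V.~Poor, ``Density evolution for
asymmetric memoryless channels,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~51, no.~12, 2005.
\bibitem{YAP}
``Yet another proof that Reed--Muller codes achieve capacity,''
{\tt arXiv:2612.50946}.
\end{thebibliography}
\end{document}
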